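# Transform the degenerate non-linear programming problem to a Lipschitz initial-value problem that finds local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** A Dynamic Optimization Equation (DOE) is constructed for the Non-linear Programming (NLP) problem with Equality Constraints (ECs) and Inequality Constraints (IECs). It has the form and dimension of the equation of Zhang, Liao, Kong and He, but its multipliers come from a convex sub-problem regularized in proportion to the squared speed. The sub-problem is always solvable and its multipliers are bounded. The vector field is locally Lipschitz whenever the gradients of the data are, with no Constraint Qualification (CQ). Bounded solutions approach the Karush-Kuhn-Tucker (KKT) set under a slope condition strictly weaker than the hypotheses of those authors. For twice continuously differentiable data and almost every linear perturbation of the objective, they converge exponentially to a single point, and from almost every initial condition this point is a strict local minimizer. The constraints are not perturbed, their gradients may be dependent and may change rank, and no analytic or semialgebraic structure is used.

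**Keywords** Non-linear programming; Dynamic optimization equation; Degenerate constraints; Lipschitz continuity; Saddle avoidance

**Subject classification codes** 90C30, 90C31

## 1. Introduction

The constraints of a Non-linear Programming (NLP) problem are often redundant or degenerate. We study the following general formulation, with Equality Constraints (ECs) and Inequality Constraints (IECs).

***Problem 1:*** Minimize $f(\theta)$ over $\theta\in\mathbb R^n$, subject to

$$h(\theta)=0,\qquad g(\theta)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^s$ and $g:\mathbb R^n\to\mathbb R^r$ are of class $C^1$.

Iterative methods [2] have several tools for such problems, including exact penalties, multiplier stabilization [3] and moving balls [4]. Under local error bounds, augmented Lagrangian methods have bounded multipliers [5], and a variant using second derivatives reaches weak second-order points [6]. For first-order methods, the analysis of saddle avoidance by random initialization [7] was extended to weakly convex functions by Davis and Drusvyatskiy [8]. Their results cover almost every linear perturbation of a semialgebraic problem. Their global guarantees use proximal steps. For the step built from linearized data they obtain a local guarantee, and they leave its Lipschitz properties open. The standard genericity theorems either perturb the constraints too [9] or use semialgebraicity [10].

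The dynamic approach instead solves an Initial-value Problem (IVP) for a Dynamic Optimization Equation (DOE), as Tanabe [11] and Yamashita [12] did for ECs. Karafyllis and Krstic [13] give a locally Lipschitz global solver under the Linear Independence Constraint Qualification (LICQ). Muehlebach and Jordan [14] analyze a discontinuous flow under the Mangasarian-Fromovitz Constraint Qualification (MFCQ), imposed at every point. Allibhoy and Cortés [15] prove stability and convergence of the safe gradient flow under these qualifications. Zhang, Raghunathan, Shamma and Li [16] obtain first-order rates under full rank or bounded multipliers, and list convergence to local optima and relaxation of LICQ as future work. Ren et al. [17] allow an EC Jacobian of constant rank, with independent active IEC gradients.

One obstacle to going further is that the solution of a Quadratic Programming (QP) sub-problem need not be Lipschitz in $\theta$, even under MFCQ [18, 19]. A conic reformulation that restores Lipschitz continuity for controllers is given in [20].

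Our starting point is Theorem 4.1 of Zhang, Liao, Kong and He [1]. It assumes a Constraint Qualification (CQ), solvability of the QP sub-problem, and boundedness of its multipliers. It concludes that solutions of their DOE satisfy the feasibility and Karush-Kuhn-Tucker (KKT) conditions in the limit. For their equation the multiplier bound cannot be dropped (Example 5.1), so we keep the form of the equation and change the multipliers. The contributions are as follows.

i) The new DOE is defined everywhere, and it is locally Lipschitz for arbitrary data with locally Lipschitz gradients (Theorem 3.1).

ii) The three assumptions of [1] are replaced by one strictly weaker slope condition. At feasible points a local error bound suffices (Lemma 2.1, Theorem 4.2). The one parameter of the equation can be tuned automatically (Theorem 4.3).

iii) For $C^2$ data and almost every linear perturbation of the objective, bounded solutions converge exponentially, and from almost every initial condition the limit is a strict local minimizer (Theorems 4.1 and 4.2). LICQ, MFCQ and constant rank may all fail at the limit and at the saddles.

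iv) The almost-everywhere conclusion survives when the constraint violation has strict saddles, where the QP of [1] has no solution.

To our knowledge, no earlier dynamic method built from linearized constraints has properties i) and iii) in this generality. Section 2 collects the preliminaries. Section 3 constructs the DOE, and Section 4 proves convergence to local minimizers. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

### *2.1. Optimality condition*

Write $c=(h,g)$ and $m=s+r$, and let $J$ be the Jacobian of $c$. For an index set $S$, $J_S$ consists of the rows indexed by $S$. Norms are Euclidean, and $(\cdot)^+$ is the Moore-Penrose pseudo-inverse. For $z\in\mathbb R^m$, the vector $[z]$ is obtained by replacing the last $r$ components with their positive parts. Put

$$\Lambda=\{\lambda\in\mathbb R^m:\lambda=[\lambda],\ |\lambda|\le1\},\qquad d(z)=|[z]|=\max_{\lambda\in\Lambda}\lambda\cdot z .$$

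**Definition 2.1:** The violation is $\rho(\theta)=d(c(\theta))$, and the feasible region is $\mathbb D_f=\{\rho=0\}$. A pair $(\theta,\pi)$ is a KKT pair, with multiplier $\pi$, if

$$\theta\in\mathbb D_f,\qquad \pi=[\pi],\qquad \nabla f+J^{\mathrm T}\pi=0,\qquad \pi\cdot c=0. \tag{2}$$

The Second-order Sufficient Condition (SOSC) requires the Hessian of $f+\pi\cdot c$ to be positive on nonzero critical directions. These are the vectors $w$ with $\nabla c_i\cdot w=0$ for the ECs and for all $i$ with $\pi_i\ne0$, and $\nabla c_i\cdot w\le0$ for the other active IECs. Without any CQ, the SOSC implies strict local minimality [2, Theorem 12.6].

### *2.2. Slope condition*

Outside $\mathbb D_f$, the violation is $C^1$ and $\nabla\rho=J^{\mathrm T}[c]/\rho$.

**Definition 2.2:** The slope condition holds at $\bar\theta$ if there are $\kappa,\sigma_0>0$ and a neighbourhood $U$ of $\bar\theta$ such that

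$$|\sigma\nabla f(\theta)+\nabla\rho(\theta)|^2\ge\kappa\sigma\rho(\theta)\qquad(\theta\in U\setminus\mathbb D_f,\ 0<\sigma\le\sigma_0). \tag{3}$$

A strict saddle of the violation is an infeasible point near which $\rho$ is $C^2$, and at which $\nabla\rho=0$ and $\nabla^2\rho$ has a negative eigenvalue.

The velocity in [1] solves the QP

$$\min_u\ \nabla f\cdot u+\tfrac12u^{\mathrm T}K_\theta^{-1}u\quad\text{subject to}\quad h_\theta u=-K_hh,\quad \nabla g_i\cdot u\le-k_ig_i\ \text{ if } g_i\ge0. \tag{4}$$

Here $h_\theta$ is the Jacobian of $h$, the gains $k_i$ are positive, and $K_\theta,K_h$ are symmetric positive definite. The matrix $K_\theta$ may depend continuously on $\theta$.

**Lemma 2.1:** *The slope condition holds at $\bar\theta$ in each of the following cases.*

*i) $\bar\theta$ is infeasible and $\nabla\rho(\bar\theta)\neq0$.*

*ii) $\bar\theta$ is feasible and an error bound $\operatorname{dist}(\theta,\mathbb D_f)\le\gamma\rho(\theta)$ holds near it.*

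*iii) Assumptions 4.1 and 4.2 of [1] hold near $\bar\theta$: the QP (4) is solvable, with multipliers of norm at most some $R>0$.*

***Proof:*** In cases i) and ii) it suffices to bound $|\nabla\rho|$ away from zero at nearby infeasible points. In case i) this follows from continuity. In case ii) we use a known argument (compare [5]). Let $y$ be a feasible point nearest to $\theta$, and let $\lambda=[c(\theta)]/\rho(\theta)$. As $\theta\to\bar\theta$,

$$0\ge\lambda\cdot c(y)=\rho(\theta)+\nabla\rho(\theta)\cdot(y-\theta)+o(|y-\theta|).$$

Since $|y-\theta|\le\gamma\rho(\theta)$, we get $|\nabla\rho|\ge1/(2\gamma)$ near $\bar\theta$.

In case iii), let $k_-$ and $k_+$ be the least and greatest among the $k_i$ and the eigenvalues of $K_h$. Choose $\alpha>0$ with $K_\theta^{-1}\succeq\alpha I$ locally. At an infeasible point, the constraints and optimality conditions of (4) give

$$\nabla\rho\cdot u\le-k_-\rho,\qquad \nabla f\cdot u\le-\alpha|u|^2+k_+R\rho .$$

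Thus $u\neq0$, and for $\sigma\le k_-/(2k_+R)$,

$$-(\sigma\nabla f+\nabla\rho)\cdot u\ge\sigma\alpha|u|^2+\tfrac12k_-\rho\ge|u|\sqrt{2\sigma\alpha k_-\rho}.$$

This proves (3). □

### *2.3. Null sets and Lyapunov theory*

We use two facts about Lebesgue null sets.

(N1) A locally Lipschitz map from an $n$-dimensional manifold to $\mathbb R^n$ sends null sets to null sets. It also sends the set where its derivative exists and is singular to a null set. This follows from the area formula [21].

(N2) If $\varphi$ is $C^2$ on a $C^2$ manifold, its first and second derivatives vanish at almost every point of $\{\varphi=0\}$. Indeed, in a chart the exceptional points lie in the $C^1$ hypersurfaces $\{\varphi=0,\ \nabla\varphi\ne0\}$ and $\{\partial_i\varphi=0,\ \nabla\partial_i\varphi\ne0\}$.

Our vector field need not be differentiable. In place of the stable manifold theorem we use the classical device of an indefinite Lyapunov function for pairs of solutions (see, e.g., [22]).

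**Lemma 2.2:** *Let $v$ be locally Lipschitz with $v(\hat\theta)=0$. Suppose that a symmetric matrix $Q$ and a number $\alpha>0$ satisfy*

$$(\theta-\tilde\theta)^{\mathrm T}Q\,\big(v(\theta)-v(\tilde\theta)\big)\le-\alpha|\theta-\tilde\theta|^2 \tag{5}$$

*on a closed ball $U$ centred at $\hat\theta$. Let $W$ be the set of initial values whose solutions of $\dot\theta=v(\theta)$ stay in $U$ for all $\tau\ge0$. Then all these solutions converge exponentially to $\hat\theta$, so $\hat\theta$ is an isolated equilibrium. If $Q$ has a negative eigenvalue, $W$ is null. If $Q\succ0$, then $\hat\theta$ is exponentially stable.*

***Proof:*** Let $\delta$ be the difference of two solutions that stay in $U$, and put $q=\delta^{\mathrm T}Q\delta$. Then $\dot q\le-2\alpha|\delta|^2\le-\beta|q|$, where $\beta=2\alpha/|Q|$. A negative value of $q$ would force $q\to-\infty$, which is impossible in $U$. Hence

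$$0\le q(\tau)\le q(0)e^{-\beta\tau},\qquad 2\alpha\int_\tau^\infty|\delta|^2\le q(\tau).$$

If $L$ is a Lipschitz constant of $v$ on $U$, then $|\delta(\tau+t)|\ge e^{-Lt}|\delta(\tau)|$. So $|\delta(\tau)|^2=O(q(\tau))$. Taking one solution equal to $\hat\theta$ gives exponential convergence.

Since $q(0)\ge0$, the closed set $W$ meets each line with a direction $w$ satisfying $w^{\mathrm T}Qw<0$ at most once. If such a $w$ exists, $W$ is null by Fubini's theorem. If $Q\succ0$, then $(\theta-\hat\theta)^{\mathrm T}Q(\theta-\hat\theta)$ is a quadratic Lyapunov function. □

### *2.4. Motivation*

When constraint gradients are nearly dependent, a small displacement $\delta$ can cause a change $\Delta\lambda$ of order one in the QP multipliers. This change enters the sensitivity estimate for the velocity $v$ through a term of size $|\Delta\lambda|\,|v|\,|\delta|$.

Adding $-\frac12|v|^2|\lambda|^2$ to the Lagrange function supplies enough concavity to absorb that term. The addition vanishes at equilibria, so it does not displace KKT points. A quadratic term in the multipliers is the idea of stabilized sequential quadratic programming [3]. Here its weight is the squared norm of the unknown velocity itself.

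## 3. DOE valid for arbitrary constraints

### *3.1. Construction*

Fix a weight $\sigma>0$. Let $\mathbf e\in\mathbb R^m$ have components $0$ for the ECs and $1$ for the IECs, and put

$$a(\lambda)=2+2\mathbf e\cdot\lambda-|\lambda|^2 .$$

On $\Lambda$ we have $1\le a\le\bar a:=2+2\sqrt r$. The term with $\mathbf e$ tightens the IECs as in the moving balls method [4], and is needed only for Proposition 3.1. Choose any solution of the convex problem

$$\lambda(\theta)\in\arg\min_{\lambda\in\Lambda}\left\{\frac{|\sigma\nabla f+J^{\mathrm T}\lambda|^2}{2a(\lambda)}-\lambda\cdot c\right\}. \tag{6}$$

One exists because $\Lambda$ is compact. With $\pi=(\pi_E,\pi_I)=\lambda/\sigma$, the DOE is

$$\frac{\mathrm d\theta}{\mathrm d\tau}=v(\theta):=-\frac{\sigma\nabla f+J^{\mathrm T}\lambda}{a(\lambda)}=-\frac{\sigma}{a(\lambda)}\left(\nabla f+h_\theta^{\mathrm T}\pi_E+g_\theta^{\mathrm T}\pi_I\right). \tag{7}$$

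To analyze it, consider

$$\mathcal L(u,\lambda)=\sigma\nabla f\cdot u+\lambda\cdot(c+Ju)+\tfrac12a(\lambda)|u|^2 .$$

This function is strongly convex in $u$ and concave in $\lambda\in\Lambda$. Eliminating $u$ gives (6). By the minimax theorem, $(v,\lambda)$ is a saddle point. Thus $v$ is the unique minimizer of the $1$-strongly convex function $M(u)=\max_{\lambda\in\Lambda}\mathcal L(u,\lambda)$, and it does not depend on the choice in (6).

Put

$$z=c+Jv+|v|^2\mathbf e,\qquad \mu=\max\{|v|^2,d(z)\},\qquad \nu=z-[z].$$

The EC components of $\nu$ vanish, and the others are non-positive. The vector $\lambda$ maximizes $\lambda\cdot z-\frac12|v|^2|\lambda|^2$ on $\Lambda$. If $\mu>0$ this means $\lambda=[z]/\mu$, and if $\mu=0$ it means $\lambda\cdot z=0$. In both cases

$$z=\mu\lambda+\nu,\qquad \lambda_i\nu_i=0\ \text{ for all }i,\qquad \mu=|v|^2\ \text{ if }|\lambda|<1. \tag{8}$$

For $\lambda'\in\Lambda$, it follows that

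$$\mathcal L(v,\lambda)-\mathcal L(v,\lambda')=\tfrac\mu2|\lambda-\lambda'|^2-\lambda'\cdot\nu+\tfrac12(\mu-|v|^2)(|\lambda|^2-|\lambda'|^2).$$

The last term is non-negative by (8). Together with strong convexity in $u$, this gives

$$\mathcal L(u,\lambda)-\mathcal L(v,\lambda')\ge\tfrac12|u-v|^2+\tfrac\mu2|\lambda-\lambda'|^2-\lambda'\cdot\nu . \tag{9}$$

### *3.2. Lipschitz continuity*

A tilde marks quantities at a second point $\tilde\theta$. We write $\delta=\theta-\tilde\theta$, $\Delta v=v-\tilde v$, and similarly for other differences. Define $E\ge0$ and $b$ by

$$E^2=|\Delta v|^2+\tfrac12(\mu+\tilde\mu)|\Delta\lambda|^2-\tilde\lambda\cdot\nu-\lambda\cdot\tilde\nu,\qquad b=\sigma\Delta(\nabla f)+(\Delta J)^{\mathrm T}\tilde\lambda .$$

Each of the four terms of $E^2$ is non-negative.

**Theorem 3.1:** *The field $v$ is continuous on $\mathbb R^n$. If $\sigma\nabla f$ and $J$ are $L$-Lipschitz on a convex set, then on that set*

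$$|\Delta v|\le E\le C|\delta|,$$

*where $C$ depends only on $L$ and $r$. Hence the IVP for (7) has a local solution from every point, and the solution is unique if the gradients of the data are locally Lipschitz.*

***Proof:*** Apply (9) at $\theta$ with $(u,\lambda')=(\tilde v,\tilde\lambda)$, and at $\tilde\theta$ with $(u,\lambda')=(v,\lambda)$. Adding gives

$$E^2\le(\mathcal L-\tilde{\mathcal L})(\tilde v,\lambda)-(\mathcal L-\tilde{\mathcal L})(v,\tilde\lambda)=-\Delta v\cdot b+\Delta\lambda\cdot(\Delta c+\Delta J\,\tilde v). \tag{10}$$

Since $v$ and $\lambda$ are locally bounded, this proves continuity.

Subtracting the two instances of (7) gives

$$J^{\mathrm T}\Delta\lambda+b=-a\,\Delta v-(\Delta a)\tilde v . \tag{11}$$

We have $|\Delta a|\le\bar a|\Delta\lambda|$. Also $|\tilde v||\Delta\lambda|\le\sqrt2E$, because $\tilde\mu\ge|\tilde v|^2$. The right side of (11) therefore has norm at most $3\bar aE$.

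Furthermore, $|b|\le2L|\delta|$, $|\Delta c-J\delta|\le\frac12L|\delta|^2$ and $|\Delta\lambda|\le2$. Consequently

$$|\Delta\lambda\cdot\Delta c|\le|J^{\mathrm T}\Delta\lambda||\delta|+L|\delta|^2\le3\bar aE|\delta|+3L|\delta|^2 .$$

Now (10) yields $E^2\le(3\bar a+4L)E|\delta|+3L|\delta|^2$, which proves the estimate. The last assertion follows from the Peano and Picard theorems. □

### *3.3. Descent and feasibility*

Define the merit function and its predicted decrease by

$$V=\sigma f+\rho,\qquad D=\rho-d(c+Jv)-\sigma\nabla f\cdot v .$$

A bounded solution means a bounded maximal forward solution. It is defined for all $\tau\ge0$.

**Theorem 3.2:** *The equilibria of (7) are the KKT points with a multiplier of norm at most $1/\sigma$, together with the infeasible points where $\nabla V=0$. Along every solution,*

$$\frac{\mathrm dV}{\mathrm d\tau}\le-D\le-|v|^2\quad\text{for almost all }\tau. \tag{12}$$

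*Along a bounded solution, $v\to0$. If $(\hat\theta,\hat\pi)$ is an accumulation point of $(\theta,\pi)$, then $\hat\theta$ is an equilibrium, and if $\hat\theta$ is feasible, $(\hat\theta,\hat\pi)$ is a KKT pair.*

***Proof:*** The pair $(0,\lambda)$ is a saddle point exactly when $\sigma\nabla f+J^{\mathrm T}\lambda=0$ and $\lambda\cdot c=\rho$. At a feasible point this is (2) for $\lambda/\sigma$. At an infeasible point it means $\lambda=[c]/\rho$ and $\nabla V=0$.

The bounds on $a$ give

$$\tfrac12|u|^2\le M(u)-\sigma\nabla f\cdot u-d(c+Ju)\le\tfrac{\bar a}2|u|^2. \tag{13}$$

Also $\rho=M(0)\ge M(v)+\frac12|v|^2$. Therefore

$$D\ge\rho-M(v)+\tfrac12|v|^2\ge|v|^2 . \tag{14}$$

By convexity of $d$, the right derivative of $\rho$ along a solution is at most $d(c+Jv)-d(c)$. This proves (12).

Along a bounded solution, $|v|^2$ is integrable and uniformly continuous in $\tau$, so it tends to zero. The saddle inequalities pass to the limit, which proves the last assertion. □

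**Remark 3.1:** If $V$ has bounded sublevel sets, all solutions are bounded. Suppose in particular that $f$ is bounded below and $\rho$ has bounded sublevel sets. Since $\sigma(f-\inf f)+\rho$ does not increase, the solutions starting in a bounded set stay in one compact set for all $\sigma\le1$.

For IECs, the DOE also preserves feasibility under MFCQ alone.

**Proposition 3.1:** *Let $s=0$ and let $\mathbb D_f$ be compact. Assume MFCQ: at no feasible point is there a nonzero $\lambda\ge0$ with $J^{\mathrm T}\lambda=0$ and $\lambda\cdot g=0$. Then, for all small $\sigma$, $\mathrm dg/\mathrm d\tau\le-g$ on a neighbourhood of $\mathbb D_f$. In particular, $\mathbb D_f$ is forward invariant.*

***Proof:*** Suppose that $|\lambda|=1$ along a sequence with $\sigma\to0$ and $\theta\to\bar\theta\in\mathbb D_f$. By (14), $|v|^2\le\rho+\sigma|\nabla f||v|$, so $v\to0$. By (7) and (8), a limit of $\lambda$ satisfies $J^{\mathrm T}\lambda=0$ and $\lambda\cdot g\ge0$ at $\bar\theta$. This contradicts MFCQ.

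Thus $|\lambda|<1$ near $\mathbb D_f$ for small $\sigma$. There (8) gives $g+Jv=\nu+|v|^2(\lambda-\mathbf e)\le0$. □

## 4. Convergence to local minimizers

The data are of class $C^2$ in this section unless stated otherwise. A weight is called dyadic if $\sigma\in\{1,\frac12,\frac14,\dots\}$. Restricting to these weights lets one null set of objectives serve for all of them.

### *4.1. Generic objectives*

At a feasible equilibrium $\hat\theta$, write

$$\hat J=J(\hat\theta),\qquad \mathbb I=\{i:c_i(\hat\theta)=0\},\qquad N=\operatorname{span}\{\nabla c_i(\hat\theta):i\in\mathbb I\},\qquad Z=N^\perp .$$

The orthogonal projections are $P_N$ and $P_Z$, and we write $w_N=P_Nw$ and $w_Z=P_Zw$. At any equilibrium put $H_\lambda=\sigma\nabla^2f(\hat\theta)+\sum_i\lambda_i\nabla^2c_i(\hat\theta)$.

**Definition 4.1:** A feasible equilibrium is nondegenerate if the following four conditions hold.

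(G1) If $S\subset\mathbb I$ and $\nabla f(\hat\theta)$ lies in the span of the rows of $\hat J_S$, then these rows span $N$.

(G2) If $\omega$ is supported on $\mathbb I$ and $\hat J^{\mathrm T}\omega=0$, then $P_Z\big(\sum_i\omega_i\nabla^2c_i(\hat\theta)\big)P_Z=0$.

(G3) The matrix $H=P_ZH_\lambda P_Z$, where $\lambda/\sigma$ is a multiplier, is nonsingular on $Z$. By (G2), it is the same for all multipliers.

(G4) $\sigma|(\hat J_S^{\mathrm T})^+\nabla f(\hat\theta)|\neq1$ for every nonempty $S\subset\mathbb I$.

An infeasible equilibrium is nondegenerate if $\nabla g_i(\hat\theta)=0$ whenever $g_i(\hat\theta)=0$, and the derivative of $\nabla V$ at $\hat\theta$ is nonsingular. The first condition makes $[c]$, and hence $\nabla V$, differentiable at $\hat\theta$.

The objective is generic if all equilibria are nondegenerate for every dyadic weight.

These conditions allow dependent active gradients, changes of rank, and an unbounded multiplier set.

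**Lemma 4.1:** *For arbitrary $f,g,h$ of class $C^2$, the objective $f_p(\theta)=f(\theta)+p\cdot\theta$ is generic for almost every $p\in\mathbb R^n$.*

***Proof:*** For $B\subset\{1,\dots,m\}$, let $\mathcal M_B$ be the set where $c_B=0$ and $J_B$ has full row rank, with $\mathcal M_\emptyset=\mathbb R^n$. If nonempty, it is a $C^2$ manifold of dimension $n-|B|$. On the $n$-dimensional manifold $\mathcal M_B\times\mathbb R^B$, consider the $C^1$ map

$$T_B(\theta,\pi)=-\nabla f(\theta)-J_B(\theta)^{\mathrm T}\pi .$$

Discard its critical values, and the images of the following two sets.

- The pairs for which some $c_j$ vanishes at $\theta$, but the first or second derivative of $c_j|_{\mathcal M_B}$ does not. This set is null by (N2).
- The pairs with $\sigma|(J_S^{\mathrm T})^+J_B^{\mathrm T}\pi|=1$ for some $S$ and some dyadic $\sigma$. This Borel set is null by Fubini's theorem, since a positive level set of a seminorm is null.

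By (N1), only a null set of vectors $p$ has been discarded. Take a remaining $p$ and a KKT point $\hat\theta$ of $f_p$.

For $S$ as in (G1), choose $B\subset S$ indexing a basis of the row space of $\hat J_S$. Then $p=T_B(\hat\theta,\pi)$ for some $\pi$. Each $c_j$ with $j\in\mathbb I$ therefore vanishes to second order on $\mathcal M_B$ at $\hat\theta$. Vanishing of the first derivatives shows that the rows of $\hat J_B$ span $N$. This proves (G1), and shows that the tangent space of $\mathcal M_B$ is $Z$. Such a $B$ exists, because $S=\mathbb I$ is admissible.

For $\omega$ as in (G2), the function $\omega\cdot c$ has zero gradient at $\hat\theta$. Its Hessian on $Z$ thus equals the second derivative of its restriction to $\mathcal M_B$, which is zero. This proves (G2).

The derivative of $T_B$ is the map

$$(w,\omega)\mapsto-\Big(\nabla^2f+\sum_{i\in B}\pi_i\nabla^2c_i\Big)w-\hat J_B^{\mathrm T}\omega\qquad\text{on } Z\times\mathbb R^B .$$

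Its invertibility and (G2) give (G3). The second discarded set gives (G4).

For infeasible equilibria, fix a dyadic $\sigma$. They are the solutions of $T(\theta)=p$, where $T=-\nabla f-\nabla\rho/\sigma$ is locally Lipschitz outside $\mathbb D_f$. Discard the images of the null sets $\{g_i=0,\ \nabla g_i\ne0\}$ and of the set where $T$ has a singular derivative. These images are null by (N1), and all remaining infeasible equilibria are nondegenerate. □

### *4.2. Dynamics near an equilibrium*

Below, $O$ and $o$ refer to $\theta,\tilde\theta\to\hat\theta$, uniformly over the choices in (6). At any equilibrium, Theorem 3.1 gives $E=O(|\delta|)$ and $v,\tilde v\to0$. Hence

$$\Delta z=\hat J(\delta+\Delta v)+o(|\delta|),\qquad b=H_{\tilde\lambda}\delta+o(|\delta|). \tag{15}$$

**Lemma 4.2:** *Near a nondegenerate feasible equilibrium, (5) holds with $Q=H+\gamma P_N$ for a sufficiently large $\gamma>0$.*

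***Proof:*** Put $x=\theta-\hat\theta$, $\tilde x=\tilde\theta-\hat\theta$ and $\ell=|x|+|\tilde x|$. Then $v,\tilde v=O(\ell)$ and $\mu,\tilde\mu\to0$.

For $i\notin\mathbb I$ we have $z_i<0$ near $\hat\theta$. By (8), $\lambda$ and $\tilde\lambda$ are therefore supported on $\mathbb I$. Each of their limits is $\sigma$ times a multiplier, so

$$P_ZH_\lambda P_Z=H+o(1),\qquad P_ZH_{\tilde\lambda}P_Z=H+o(1). \tag{16}$$

The difference $\Delta\lambda$ need not tend to zero.

*Step 1: the normal component.* We claim that

$$(\Delta v)_N=-\delta_N+o(|\delta|). \tag{17}$$

Take a sequence of pairs with $\delta\ne0$ along which $\lambda\to\lambda^*$ and $(\delta+\Delta v)/|\delta|\to u$. By compactness, it suffices to show $u_N=0$.

Let $S$ be the support of $\lambda^*$. By (G1), the rows of $\hat J_S$ span $N$. If $S$ is empty, then $N=\{0\}$ and there is nothing to prove. Otherwise, write

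$$\Delta z=(\Delta\mu)\lambda+\tilde\mu\,\Delta\lambda+\Delta\nu .$$

Here $\tilde\mu|\Delta\lambda|\le\sqrt{2\tilde\mu}\,E=o(|\delta|)$. For $i\in S$, eventually $\nu_i=0$ and $|\tilde\nu_i|\le E^2/|\lambda_i|=o(|\delta|)$. By (15), the ratio $\Delta\mu/|\delta|$ has a limit $t$, and

$$\hat J_Su=t\lambda_S^* .$$

Suppose $t\ne0$. Then $\lambda^*_S$ lies in the range of $\hat J_S$ and solves $\hat J_S^{\mathrm T}\lambda_S^*=-\sigma\nabla f(\hat\theta)$. It therefore equals $-\sigma(\hat J_S^{\mathrm T})^+\nabla f(\hat\theta)$. By (G4), $|\lambda^*|<1$, so eventually $\mu=|v|^2$. Along a subsequence, one of two cases occurs.

- If $|\tilde\lambda|<1$, then $\Delta\mu=|v|^2-|\tilde v|^2=o(|\delta|)$.
- If $|\tilde\lambda|=1$, then $|\Delta\lambda|$ is bounded away from zero, so $\mu+\tilde\mu=O(E^2)=o(|\delta|)$.

Both contradict $t\neq0$. Hence $\hat J_Su=0$, which proves (17).

*Step 2: the speed controls the distance.* Applying (17) with $\tilde\theta=\hat\theta$ gives

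$$x_N+v_N=o(|x|). \tag{18}$$

Expand (7) at $\hat\theta$ and project onto $Z$. The constant term $\sigma\nabla f(\hat\theta)+\hat J^{\mathrm T}\lambda$ lies in $N$, so (16) gives

$$-a\,v_Z=Hx+O(|x_N|)+o(|x|).$$

By (G3) and (18), $|x|=O(|v|)$. Likewise $|\tilde x|=O(|\tilde v|)$. The definition of $E$ now gives

$$\ell\,|\Delta\lambda|=O(E). \tag{19}$$

*Step 3: a lower bound for $E$.* Equations (11) and (19) imply $\hat J^{\mathrm T}\Delta\lambda+b=O(E)$. The first term lies in $N$. By (15) and (16),

$$b_Z=H\delta+O(|\delta_N|)+o(|\delta|). \tag{20}$$

Using (G3), we obtain

$$|\delta|=O(E+|\delta_N|),\qquad \hat J^{\mathrm T}\Delta\lambda=O(|\delta|). \tag{21}$$

*Step 4: an upper bound for $E$.* Let $\mathcal R$ denote any quantity of the form $O(|\delta||\delta_N|)+o(|\delta|^2)$. By (17) and (20),

$$\Delta v\cdot b=\delta^{\mathrm T}H\Delta v+\mathcal R .$$

Put $\Psi=\sum_i\Delta\lambda_i\nabla^2c_i(\hat\theta)$ and $w=\tilde x+\tilde v+\delta/2$. Taylor expansion along the segment from $\tilde\theta$ to $\theta$ gives

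$$\Delta\lambda\cdot(\Delta c+\Delta J\,\tilde v)=(\hat J^{\mathrm T}\Delta\lambda)\cdot\delta_N+\delta^{\mathrm T}\Psi w+o(\ell|\Delta\lambda||\delta|).$$

The first and last terms on the right are $\mathcal R$, by (21) and (19).

For the middle term, we have $\Psi=O(|\Delta\lambda|)$ and $w=O(\ell)$. By (18) at $\tilde\theta$, $w_N=\delta_N/2+o(\ell)$. With (19), these estimates show that $\delta_N^{\mathrm T}\Psi w$ and $\delta_Z^{\mathrm T}\Psi w_N$ are $\mathcal R$.

The matrix $P_Z\Psi P_Z$ depends linearly on $\Delta\lambda\in\mathbb R^{\mathbb I}$, and by (G2) it vanishes when $\hat J^{\mathrm T}\Delta\lambda=0$. Thus $P_Z\Psi P_Z=O(|\hat J^{\mathrm T}\Delta\lambda|)=O(|\delta|)$, and $\delta_Z^{\mathrm T}\Psi w_Z=O(\ell|\delta|^2)$ is also $\mathcal R$.

Inequality (10) now reads $E^2+\delta^{\mathrm T}H\Delta v\le\mathcal R$. By (21) and Young's inequality, there is a constant $C_1$ with

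$$\delta^{\mathrm T}H\Delta v\le-\tfrac12E^2+C_1|\delta_N|^2+o(|\delta|^2).$$

Fix $\gamma\ge C_1+\frac12$. By (17),

$$\delta^{\mathrm T}(H+\gamma P_N)\Delta v\le-\tfrac12\left(E^2+|\delta_N|^2\right)+o(|\delta|^2).$$

A last use of (21) proves (5). □

**Lemma 4.3:** *Near a nondegenerate infeasible equilibrium, (5) holds with $Q=\nabla^2V(\hat\theta)$.*

***Proof:*** Near $\hat\theta$ we have $d(z)>|v|^2$, so $\lambda=[z]/|[z]|$. Let $\hat\lambda$ be its value at $\hat\theta$. Let $P$ be the coordinate projection onto the ECs and the IECs violated at $\hat\theta$.

For an IEC with value zero at $\hat\theta$, the gradient vanishes, so the corresponding component of $\Delta z$ is $o(|\delta|)$ by (15). Hence $\Delta[z]=P\hat J(\delta+\Delta v)+o(|\delta|)$. It follows that $\Delta\lambda=O(|\delta|)$ and

$$J^{\mathrm T}\Delta\lambda=G(\delta+\Delta v)+o(|\delta|),\qquad G=\hat J^{\mathrm T}(P-\hat\lambda\hat\lambda^{\mathrm T})\hat J/\rho(\hat\theta)\succeq0 .$$

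The same differentiation, with $c$ in place of $z$, gives $Q=H_{\hat\lambda}+G$. Equation (11) becomes

$$\Delta v=-\big(a(\hat\lambda)I+G\big)^{-1}Q\delta+o(|\delta|).$$

Since $Q$ is nonsingular, (5) follows. □

### *4.3. Mathematical validation*

The first theorem makes no assumption on the constraints beyond smoothness.

**Theorem 4.1:** *Let the data be $C^2$, the objective generic and $\sigma$ dyadic. Every bounded solution of (7) converges exponentially to an equilibrium. Outside a null set of initial conditions, the limit of a bounded solution is either a KKT point satisfying the SOSC or an infeasible strict local minimizer of $V$. In both cases it is exponentially stable.*

***Proof:*** By Lemmas 2.2, 4.2 and 4.3, all equilibria are isolated, so there are countably many. The accumulation set of a bounded solution is connected, and by Theorem 3.2 it consists of equilibria. It is therefore a single point, and Lemma 2.2 gives the exponential rate.

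Suppose that the matrix $Q$ of an equilibrium has a negative eigenvalue. A solution converging to it lies, at some integer time $j$, in the null set $W$ of Lemma 2.2. By Theorem 3.1, the time-$j$ map has a locally Lipschitz inverse on its open range. The preimage of $W$ is thus null. Discard these preimages for all $j$ and all such equilibria.

Every remaining limit has $Q\succ0$, since $Q$ is nonsingular, and is exponentially stable. If it is infeasible, it is a strict local minimizer of $V$. If it is feasible, $H$ is positive definite on $Z$. Applying (G1) to the support of a multiplier shows that all critical directions lie in $Z$, so the SOSC holds. □

We can now state the main result.

**Theorem 4.2:** *Let the slope condition hold at every point of a compact set $\mathbb K$. There is $\sigma_*>0$ such that the following holds for $0<\sigma\le\sigma_*$ and for the solutions of (7) that stay in $\mathbb K$.*

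*i) For $C^1$ data and any initial condition, $\rho(\theta(\tau))\to0$, the multipliers are bounded by $1/\sigma$, and every accumulation point of $(\theta(\tau),\pi(\tau))$ is a KKT pair.*

*ii) Let the data be $C^2$, $\sigma$ dyadic, and the objective generic, as it is after almost every linear perturbation. Then every such solution converges exponentially to a single KKT point. Outside a null set of initial conditions, this point satisfies the SOSC and is a strict local minimizer of Problem 1.*

*iii) Under the data assumptions of ii), the slope condition may be allowed to fail at strict saddles of the violation. Exponential convergence to a strict local minimizer still holds outside a null set of initial conditions.*

***Proof:*** Cover $\mathbb K$ with finitely many neighbourhoods from Definition 2.2, and let $\sigma_*$ be the least of their thresholds. By (3), $\nabla V\ne0$ at every infeasible point of $\mathbb K$. Thus every equilibrium in $\mathbb K$ is feasible. Theorem 3.2 gives i), and Theorem 4.1 gives ii).

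For iii), each strict saddle of the violation has a neighbourhood and a direction $w$ such that $w^{\mathrm T}\nabla^2V\,w<0$ there for all small $\sigma$. Include these neighbourhoods in the cover before extracting a finite subcover. For small $\sigma$, the function $V$ then has no infeasible local minimizer in $\mathbb K$, and Theorem 4.1 applies. □

**Remark 4.1:** Suppose that Assumptions 4.1 and 4.2 of [1] hold on $\mathbb R^n$. By the proof of Lemma 2.1, parts i) and ii) then apply to all bounded solutions, with $\sigma_*=k_-/(2k_+R)$. Boundedness is also needed in [1], although it is not stated there. For the unconstrained objective $\theta^2e^{-\theta}$, both equations are gradient flows, and solutions starting at $\theta>2$ escape to infinity.

**Remark 4.2:** Genericity cannot be omitted from ii). For the unconstrained objective $\theta^3+\theta^4$, all positive initial values are attracted to the non-minimizing point $0$. Some condition on the infeasible region is also unavoidable for (7), because nondegenerate infeasible local minimizers of $V$ attract open sets.

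### *4.4. Discussion*

The threshold $\sigma_*$ need not be known. In the spirit of penalty steering rules [23], start with $\sigma=1$. At each time $\tau=1,2,\dots$,

$$\text{halve }\sigma\quad\text{if}\quad D(\theta(\tau))<\sigma^2\rho(\theta(\tau)). \tag{22}$$

The quantity $\sigma(f-\inf f)+\rho$ of Remark 3.1 still does not increase.

**Theorem 4.3:** *Let the gradients of the data be locally Lipschitz. Consider a bounded solution of (7) and (22), and suppose that the slope condition holds at its accumulation points. Then $\sigma$ changes only finitely often, and the conclusions of Theorem 4.2 i) hold with the final weight. For $C^2$ data and a generic objective, those of Theorem 4.2 ii) hold too.*

***Proof:*** Let the slope condition hold at $\bar\theta$. We first show that, for some $\eta>0$,

$$D(\theta)\ge\eta\sigma\rho(\theta)\qquad\text{for }\theta\text{ near }\bar\theta\text{ and small }\sigma. \tag{23}$$

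Let $U$ be a closed ball centred at $\bar\theta$ on which (3) holds, and let $\theta$ lie in the concentric ball of half the radius. By (14), $D\ge\rho-M(y-\theta)$ for every $y$. By (13) and Taylor's formula, there is a constant $A$, independent of $\theta$ and of $\sigma\le1$, such that

$$D(\theta)\ge V(\theta)-V(y)-A|y-\theta|^2\qquad(y\in U).$$

We may assume $\rho_0=\rho(\theta)>0$. For $t\ge0$ put

$$\chi(t)=t+\frac{\max\{\rho_0-t,0\}^2}{4\rho_0},$$

so that $\frac12\le\chi'\le1$. Let $y$ minimize $\sigma f(y)+\chi(\rho(y))+2A|y-\theta|^2$ over $U$. Comparison with $\theta$ gives

$$V(\theta)-V(y)\ge2A|y-\theta|^2+\chi(\rho(y))-\rho(y).$$

The left side is uniformly bounded, so taking $A$ large at the outset makes $y$ interior to $U$. Moreover,

$$D(\theta)\ge A|y-\theta|^2+\chi(\rho(y))-\rho(y).$$

If $\rho(y)\le\rho_0/2$, this gives $D\ge\rho_0/16$. Otherwise put $\zeta=\chi'(\rho(y))$. For $2\sigma\le\sigma_0$, stationarity at $y$ and (3) with weight $\sigma/\zeta$ give

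$$16A^2|y-\theta|^2=|\sigma\nabla f(y)+\zeta\nabla\rho(y)|^2\ge\zeta\kappa\sigma\rho(y)\ge\kappa\sigma\rho_0/4 .$$

This proves (23).

If there were infinitely many halvings, the states at those times would accumulate at some $\bar\theta$. Then (23) would contradict (22) once $\sigma$ is small. So $\sigma$ is eventually constant.

Theorem 3.2 now gives $v\to0$, and hence $D\to0$. The test (22) fails at all late integer times, so $\rho\to0$ along them. Since $v\to0$, the same holds along all times. This gives the conclusions of Theorem 4.2 i).

For a generic objective, Theorem 4.1 gives exponential convergence. An initial value leading to a limit with $Q\not\succ0$ is carried into one of countably many null sets $W$ by a finite composition of time-one maps with dyadic weights. There are countably many such compositions, and each has a locally Lipschitz inverse. These initial values therefore form a null set. □

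## 5. Examples

The first example shows that the multipliers of [1] have to be changed.

**Example 5.1:**

$$\min\ \tfrac12(x-1)^2+y\qquad\text{subject to}\qquad y=0,\quad xy=0 .$$

The minimizer is $(1,0)$, and the error bound holds because $\rho=|y|\sqrt{1+x^2}$. The Jacobian has rank one on $\mathbb D_f$ and rank two elsewhere. The QP (4) is solvable everywhere.

For $y\ne0$, however, its constraints determine the velocity without reference to $f$. With $K_h=I$ they give $\dot x=0$ and $\dot y=-y$. The DOE of [1] therefore converges to the point $(x_0,0)$, which is not a KKT point for almost every initial condition. The safe gradient flow behaves in the same way.

For (7), take $\sigma=\frac12$. The function $V$ is coercive and $\partial_yV\ne0$ for $y\ne0$, so $(1,0)$ is the only equilibrium. There $Z$ is the $x$-axis, (G1) and (G2) are immediate, and $H=\frac12$ on $Z$. The numbers in (G4) are $1/2$ and $1/(2\sqrt2)$. By Theorem 3.2 and Lemmas 4.2 and 2.2, every solution converges exponentially to the minimizer.

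The slope condition holds everywhere in this example, so it is strictly weaker than the assumptions of [1].

Next we give a variant of Robinson's example [19].

**Example 5.2:**

$$\min\ -x-y\qquad\text{subject to}\qquad -5\le y\le0,\quad y+xw\le0,\quad -2\le x\le2,\quad -2\le w\le2 .$$

The feasible region is compact and satisfies MFCQ. With unit gain, the safe gradient flow projects $-\nabla f$ onto $\{u:g+Ju\le0\}$. For small $t>0$, its value at $(x,y,w)=(t,0,0)$ is $(1,0,0)$. At the feasible point $(t,-2t^3,2t^2)$ its value is

$$(1,1,0)-\frac{1+2t^2}{1+t^2+4t^4}\,(2t^2,1,t).$$

The points are $O(t^2)$ apart and the velocities are at least $t$ apart, so that field is not locally Lipschitz. The field (7) is locally Lipschitz, and for small $\sigma$ it also keeps the feasible region invariant.

The last example has strict saddles of the violation.

**Example 5.3:** Minimize a $C^2$ function of $\Theta\in\mathbb R^{l\times k}$, where $2\le k\le l$, subject to all $k^2$ equations $\Theta^{\mathrm T}\Theta=I$.

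LICQ fails because equations are repeated. With $K_h=I$, the QP (4) has no solution at any rank-deficient $\Theta$. In terms of the singular values $s_i$,

$$\rho^2=\sum_i(s_i^2-1)^2\ge\sum_i(s_i-1)^2=\operatorname{dist}(\Theta,\mathbb D_f)^2,$$

so the error bound holds.

At an infeasible stationary point of $\rho$, every $s_i$ is $0$ or $1$, and at least one is $0$. Raising that value to $t$ changes $\rho^2$ by $t^4-2t^2$, so the point is a strict saddle. Theorem 4.2 iii) thus applies to every generic objective on every compact set. If the objective is bounded below, Remark 3.1 confines the solutions from any bounded set of initial conditions to such a set.

## 6. Concluding remarks

Regularizing the multipliers by the squared speed turns the NLP into an IVP of dimension $n$ that is well posed without any CQ. Under the slope condition, its bounded solutions approach the KKT set. For generic $C^2$ objectives they converge exponentially, and almost all of them reach strict local minimizers, even when the constraints are dependent or change rank.

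Two features of [1] are given up. The sub-problem (6) is convex but is no longer a QP. Also, exact preservation of feasibility is proved only for IECs under MFCQ, and nonlinear ECs are in general met only in the limit. The minimizers obtained are local, and the exponential rate depends on the limit point.
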